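# The wall-scale loss of variational autoencoders on smooth planar data and its dependence on the posterior covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Domain walls in the latent space of a variational autoencoder (VAE) are usually attributed to discrete classes or to the topology of the data. Here we prove that the posterior covariance alone can impose the loss of a wall on smooth, unimodal data. We consider densities on the plane, a standard Gaussian prior, Gaussian posteriors, arbitrary measurable encoder and decoder maps, and decoder noise of width $\tau\to0$. For an equal mixture of two concentric Gaussians of sufficiently different widths, the smallest gap between the negative evidence lower bound and the data entropy is $O(\tau^2)$ with full-covariance posteriors. With the standard diagonal posterior it is $\tau^{1+o(1)}$ in every fixed latent dimension of at least two. With an isotropic two-dimensional posterior it is $\tau^{4/5+o(1)}$. The diagonal lower bound holds for every smooth positive density with a sufficiently dense core in a slowly varying background. It follows from a correspondence with ideal plasticity. The isotropic lower bound holds under a curvature mismatch between data and prior, which occurs even for an anisotropic Gaussian. Explicit multidomain encoders attain both exponents for regular densities. Under either obstruction, a two-dimensional encoder with locally bounded values and first and second derivatives cannot make the gap vanish.

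## 1. Introduction

Latent maps learned by VAEs [1] often consist of domains separated by narrow transitions. Their scientific use depends on knowing whether such a boundary reflects the data or was introduced by the model. Kalinin [2] recently described walls between class prototypes through a correspondence with Flory–Huggins theory. That work found that full, diagonal and isotropic posteriors favor different layouts. It also noted that the objective contains no separate interfacial energy.

In the prototype model the classes supply the boundaries. We ask what happens when the data supply none. Suppose that the density is a smooth deformation of the prior, so that there are no classes, no holes and no shortage of latent coordinates. One might expect the best representation to be smooth.

This expectation fails for both restricted posterior families. At noise width $\tau$, a smooth representation with matched posteriors has an excess loss of order at most $\tau^2$, whereas a wall of fixed length costs about $\tau$. We show that a dense cluster inside a diffuse cloud forces every diagonal VAE to pay the larger cost, up to logarithms. For isotropic posteriors, a curvature mismatch forces the cost of walls of total length $\tau^{-1/5}$. The lower bounds use no ansatz and no regularity of the model. For regular densities, matching constructions show that both exponents are exact.

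Section 2 reviews earlier work and describes a nearly optimal model at the scale of the noise. Section 3 states the scaling laws, and Section 4 gives their consequence for smooth encoders. Sections 5 and 6 collect the results and their limits. All proofs are in the Supplementary Information, in the same order.

## 2. Model, definitions and local identities

### 2.1 Known effects of the posterior covariance

Dai and Wipf [3] showed that the gap of a Gaussian VAE can tend to zero on full-dimensional data. They used a smooth transport map and a covariance built from its Jacobian. Our full-covariance estimate is a quantitative form of that construction and serves only as a baseline. A diagonal covariance is known to favor orthogonal columns in the decoder Jacobian [4]. Reizinger et al [5] derived the limiting penalty for smooth decoders and identified it with that of independent mechanism analysis [6].

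Related work studies orthogonal maps directly. Buchholz et al [7] proved identifiability results and showed that rescaled polar coordinates unmix rotation-invariant densities. Those coordinates have a cut. Sorrenson et al [8] discussed local obstructions to orthogonal coordinates, which begin in three dimensions.

These results do not determine the optimum when the decoder may become discontinuous or develop finer structure as the noise decreases. To our knowledge, neither the global planar obstruction found here nor the two exponents were previously known.

### 2.2 Objective and gap

Throughout, $X$ has a smooth positive density $p$ on $\mathbb R^2$. The prior $\gamma$ is standard Gaussian on $\mathbb R^d$, with $d\ge2$ fixed. A model consists of Gaussian posteriors $q_x=\mathcal N(\mu(x),\Sigma(x))$ and a decoder $f:\mathbb R^d\to\mathbb R^2$. The maps $\mu$, $\Sigma$ and $f$ need only be measurable and may depend on $\tau$. The objective is

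$$\mathcal L=\frac{\mathbb E|X-f(Z)|^2}{2\tau^2}+\mathbb E\,\mathrm{KL}(q_X\,\|\,\gamma),\qquad Z\sim q_X. \tag{1}$$

In the notation of [2], $\tau^2=\beta\sigma_x^2$. We write the joint densities of the encoder and the generator as squares,

$$u(x,z)^2=p(x)q_x(z),\qquad v(x,z)^2=\frac{\gamma(z)}{2\pi\tau^2}\,e^{-|x-f(z)|^2/2\tau^2}, \tag{2}$$

and define the **gap** as $\mathcal G=\mathrm{KL}(u^2\|v^2)$. When the entropy $H(p)$ is finite,

$$\mathcal G=\mathcal L+\ln(2\pi\tau^2)-H(p). \tag{3}$$

Thus $\mathcal G$ is the negative evidence lower bound minus the data entropy. Its infima over full, diagonal and scalar covariances are $\mathcal G_{\rm full}$, $\mathcal G_{\rm diag}$ and $\mathcal G_{\rm iso}$. The covariance may depend on $x$ in all three cases. We put $L=\ln(1/\tau)$ and write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 2.3 Local rigidity

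The **misfit** $\varepsilon(x)$ between encoder and generator is defined by

$$\varepsilon(x)^2=\frac1{p(x)}\int(u-v)^2\,dz. \tag{4}$$

The Hellinger inequality gives $\mathbb E\,\varepsilon(X)^2\le\mathcal G$. With $N=\{-1,0,1\}^2$, let

$$\delta(x)=\max_{a\in N}\varepsilon(x+\tau a)+\tau\max_{|x'-x|\le2\tau}|\nabla\ln p(x')|. \tag{5}$$

**Lemma 1.** *Let $\Sigma=\mathrm{diag}(s_j^2)$. There is $\delta_0>0$ such that the following holds wherever $\delta=\delta(x)\le\delta_0$. Exactly two coordinates, called active, have $s_j^2=O(\delta)$, and the others have $s_j^2=1+O(\delta)$. All widths satisfy $s_j(x+\tau a)=s_j(1+O(\delta))$ for $a\in N$. If the active coordinates are relabeled $1,2$ in increasing order, there is an orthonormal pair $n_1,n_2$ with*

$$\mu_j(x+\tau a)=\mu_j+s_j\big(n_j\cdot a+O(\delta)\big),\qquad s_j\mu_j=O(\delta)\qquad(j=1,2;\ a\in N), \tag{6a}$$

$$s_1s_2\,\varphi(\mu_1)\varphi(\mu_2)=\tau^2p\,(1+O(\delta)). \tag{6b}$$

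*Quantities without an argument are evaluated at $x$. The threshold $\delta_0$ and the implied constants depend only on $d$.*

Wherever the misfit is small, the encoder is therefore nearly orthogonal and nearly probability-preserving at scale $\tau$. This is a local, quantitative counterpart of the classification of exactly compatible exponential-family conditionals [9, 10].

## 3. Scaling laws of the three posterior families

### 3.1 Multidomain encoders

We call $p$ **regular** if it is carried to the planar standard Gaussian by a smooth bi-Lipschitz diffeomorphism whose derivatives of each positive order are bounded.

**Theorem 1.** *If $p$ is regular and $d=2$, then as $\tau\to0$*

$$\mathcal G_{\rm full}=O(\tau^2),\qquad \mathcal G_{\rm diag}\le\tau^{1-o(1)},\qquad \mathcal G_{\rm iso}\le\tau^{4/5}L^{O(1)}. \tag{7}$$

*The first two bounds also hold for $d>2$.*

The construction cuts the data into domains of size $h$ and repacks them in the prior. Up to logarithms, the walls cost $\tau/h$. The residual strain costs $h^4$ for isotropic posteriors, and it can be reduced to any power of $h$ for diagonal ones.

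### 3.2 Diagonal posteriors: dense cores and plastic equilibrium

For a center $x$ and radius $r$, let

$$\mathcal A(x,r)=\{x':r/2<|x'-x|<3r\},\qquad M(x,r)=r\sup_{\mathcal A(x,r)}|\nabla\ln p|.$$

**Theorem 2.** *There is an absolute constant $C_*$ with the following property. Suppose that $p$ has a* **dense core**, *meaning that for some $x_0$ and $r_0$*

$$\mathbb P(|X-x_0|<r_0)>e^{C_*(1+M(x_0,r_0))}\,r_0^2\sup_{\mathcal A(x_0,r_0)}p. \tag{8}$$

*Then for every $d\ge2$ there is $c>0$ such that, for all small $\tau$,*

$$\mathcal G_{\rm diag}\ge\frac{c\,\tau}{\ln^2(1/\tau)}. \tag{9}$$

The mechanism is easiest to see where $p$ is constant. Use latent coordinates $U_j=\Phi(\mu_j)$, in which the prior is uniform. An ideal diagonal encoder stretches one direction $n$ by $\sqrt p\,e^{\omega}$ and the perpendicular direction by $\sqrt p\,e^{-\omega}$. Compatibility of these stretches gives

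$$\nabla\omega=\mathrm{div}(n\otimes n). \tag{10}$$

This is the equilibrium equation of a perfectly plastic solid at yield, with $\omega$ as the pressure. Its connection with equal-area orthogonal nets is classical [11, 12].

Bounded shear stress limits the variation of the pressure. Consequently the image of a typical circle encloses only a bounded multiple of the probability of the surrounding annulus, which leaves no room for a dense core. The proof shows that this obstruction survives every set of defects whose cost is below the scale in (9).

### 3.3 Isotropic posteriors: curvature mismatch

For $d=2$, an ideal isotropic encoder is a local isometry between the metrics $g_p=p\,|dx|^2$ and $g_\gamma=\gamma\,|dz|^2$. Their Gaussian curvatures are

$$K_p=-\frac{\Delta\ln p}{2p},\qquad K_\gamma=\frac1\gamma\ge2\pi. \tag{11}$$

We say that $p$ has a **curvature mismatch** if the distribution of $K_p$ under $p$ differs from that of $K_\gamma$ under $\gamma$. For a Gaussian with principal variances $a$ and $b$, the first distribution is the second scaled by $(a+b)/(2\sqrt{ab})$. Every anisotropic Gaussian therefore has a mismatch.

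Let $W=\mathbb P(\varepsilon(X)>\delta_0/2)$ be the probability of a misfit of order one.

**Theorem 3.** *Let $d=2$ and let $p$ have a curvature mismatch. Then $\mathcal G_{\rm iso}\ge c\,\tau^{4/5}$ for some $c>0$ and all small $\tau$. Moreover, every sequence of isotropic models with $\tau\to0$ and $\mathcal G\to0$ satisfies*

$$\liminf\ \frac W\tau\,\mathcal G^{1/4}>0. \tag{12}$$

The ratio $W/\tau$ measures the misfit region as a length of wall of width $\tau$. This length must diverge if the gap is to vanish. Since $W\le4\mathcal G/\delta_0^2$, every sequence with $\mathcal G=\tau^{4/5+o(1)}$ has $W/\tau=\tau^{-1/5+o(1)}$.

The physical analogue is the fracture of a sheet draped on a curved surface [13]. The $h^4$ cost of curvature in a domain of size $h$ is familiar from non-Euclidean elasticity [14].

### 3.4 A unimodal example

**Corollary 1.** *Let $p=\frac12\mathcal N(0,I)+\frac12\mathcal N(0,\rho^2I)$, with $\rho$ fixed and sufficiently small. Then*

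$$\mathcal G_{\rm full}=O(\tau^2),\qquad \mathcal G_{\rm diag}=\tau^{1+o(1)},\qquad \mathcal G_{\rm iso}=\tau^{4/5+o(1)}. \tag{13}$$

*The first two statements hold for every fixed $d\ge2$, and the third for $d=2$.*

## 4. Consequences for smooth representations

**Corollary 2.** *Let $d=2$. Consider diagonal models for a density with a dense core, or isotropic models for a density with a curvature mismatch. If $\tau\to0$ and the encoder means remain bounded in $C^2$ on every compact set, then $\liminf\mathcal G>0$.*

For regular densities with these properties, the multidomain encoders of Theorem 1 eventually have lower loss than any such smooth family. The preference of a diagonal VAE for orthogonal coordinates therefore need not select a smooth set of independent factors.

## 5. Summary

Table 1 collects the results.

Table 1. Optimal gap for regular planar densities.

| posterior | condition on the data | latent dimension | optimal gap |
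|---|---|---|---|
| full | none | $d\ge2$ | $O(\tau^2)$ |
| diagonal | dense core | $d\ge2$ | $\tau^{1+o(1)}$ |
| isotropic | curvature mismatch | $d=2$ | $\tau^{4/5+o(1)}$ |

## 6. Conclusions

A restricted posterior covariance can generate a loss of interfacial order without classes or topological obstructions. Sharp features in a well-optimized latent map are therefore not, by themselves, evidence of distinct states in the data.

The results concern planar data and the optimum of the population objective, and they do not describe training dynamics. The constant $C_*$ has not been optimized. Theorem 2 bounds the loss, and Theorem 3 also bounds the size of the misfit region. Neither proves that the misfit of every minimizer is concentrated along curves. We leave open that question and the exponents for higher-dimensional data.

## References

[1] Kingma D P and Welling M 2014 Auto-encoding variational Bayes *Proc. ICLR* (arXiv:1312.6114)

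[2] Kalinin S V 2026 The structure of variational autoencoder latent spaces and its consequences for representation and optimization arXiv:2611.19972

[3] Dai B and Wipf D 2019 Diagnosing and enhancing VAE models *Proc. ICLR* (arXiv:1903.05789)

[4] Rolínek M, Zietlow D and Martius G 2019 Variational autoencoders pursue PCA directions (by accident) *Proc. CVPR* (arXiv:1812.06775)

[5] Reizinger P *et al* 2022 Embrace the gap: VAEs perform independent mechanism analysis *Advances in Neural Information Processing Systems* **35** (arXiv:2206.02416)

[6] Gresele L, von Kügelgen J, Stimper V, Schölkopf B and Besserve M 2021 Independent mechanism analysis, a new concept? *Advances in Neural Information Processing Systems* **34**

[7] Buchholz S, Besserve M and Schölkopf B 2022 Function classes for identifiable nonlinear independent component analysis *Advances in Neural Information Processing Systems* **35** (arXiv:2208.06406)

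[8] Sorrenson P, Lührs L, Olischläger H and Köthe U 2025 Beyond diagonal covariance: flexible posterior VAEs via free-form injective flows arXiv:2506.01522

[9] Arnold B C, Castillo E and Sarabia J M 1999 *Conditional Specification of Statistical Models* (Springer)

[10] Shekhovtsov A, Schlesinger D and Flach B 2022 VAE approximation error: ELBO and exponential families *Proc. ICLR*

[11] Sadowsky M A 1941 Equiareal pattern of stress trajectories in plane plastic strain *J. Appl. Mech.* **8** A74

[12] Hill R 1950 *The Mathematical Theory of Plasticity* (Clarendon)

[13] Mitchell N P, Koning V, Vitelli V and Irvine W T M 2017 Fracture in sheets draped on curved surfaces *Nat. Mater.* **16** 89–93

[14] Maor C and Shachar A 2019 On the role of curvature in the elastic energy of non-Euclidean thin bodies *J. Elast.* **134** 149–73

[15] Jin W and Kohn R V 2000 Singular perturbation and the energy of folds *J. Nonlinear Sci.* **10** 355–90

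[16] Astala K, Iwaniec T, Prause I and Saksman E 2012 Burkholder integrals, Morrey's problem and quasiconformal mappings *J. Am. Math. Soc.* **25** 507–31

[17] Müller S and Spector S J 1995 An existence theory for nonlinear elasticity that allows for cavitation *Arch. Ration. Mech. Anal.* **131** 1–66

[18] Cheeger J and Colding T H 1996 Lower bounds on Ricci curvature and the almost rigidity of warped products *Ann. Math.* **144** 189–237

## Supplementary Information

## S1 Local rigidity

### S1.1 Proof of Lemma 1

Write $u_a,v_a,q_a$ for the functions of $z$ obtained at $x+\tau a$. Put $w_j=(z_j-\mu_j)/s_j$ and $\xi=(f(z)-x)/\tau$. By (5), $p(x+\tau a)=p(1+O(\delta))$ and $\|u_a-v_a\|_2=O(\delta)\sqrt p$. The Gaussian likelihood gives the exact identity

$$v_a^2=v_0^2\exp(a\cdot\xi-|a|^2/2). \tag{S1}$$

**Bounded parameters.** Since $v_av_{-a}=e^{-|a|^2/2}v_0^2$,

$$\big\|\sqrt{q_aq_{-a}}-e^{-|a|^2/2}q_0\big\|_1=O(\delta).$$

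By Cauchy–Schwarz, every event $E$ with $q_0(E)\ge1/2$ has $q_a(E)^{1/2}\ge(2e)^{-1}-O(\delta)$. In the coordinates $w$, the mean of $q_a$ is therefore bounded, and its variances are bounded above and below. Otherwise a fixed ball, or the complement of a thin slab, would violate this inequality. Hence $P_a=\ln(u_a^2/u_0^2)$ is a combination of $1$, $w_j$ and $w_j^2$ with bounded coefficients.

**Polynomial identities.** We have $\int(v_a/u_a-1)^2q_a\le\delta^2$, and the density of $q_a$ in $w$ is bounded below on the unit ball. Chebyshev's inequality gives a subset filling at least half of that ball on which $\ln v_a^2=\ln u_a^2+O(\delta)$ for all nine $a$.

Let $\ell=(P_{(1,0)}+\frac12,\ P_{(0,1)}+\frac12)$. On this subset, (S1) gives $\xi=\ell+O(\delta)$. Using (S1) again, and comparing $u_0$ with $v_0$, we obtain

$$P_a=a\cdot\ell-|a|^2/2+O(\delta), \tag{S2a}$$

$$|\ell|^2=|w|^2-\sum_j(\mu_j+s_jw_j)^2+2\ln\frac{s_1\cdots s_d}{2\pi\tau^2p}+O(\delta). \tag{S2b}$$

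A polynomial of degree at most four that is $O(\delta)$ on half of the unit ball has coefficients $O(\delta)$. This follows from compactness of the set of normalized polynomials. Both identities therefore hold coefficient by coefficient.

**Comparison of coefficients.** Write $\ell=c+\sum_jb_jw_j+\sum_jB_jw_j^2$. Let $b$ be the $2\times d$ matrix with columns $b_j$, and let $B=\max_j|B_j|$. The coefficient of $w_j^4$ in (S2b) gives $B=O(\sqrt\delta)$.

Next, $\int e^{P_a}q_0=1+O(\delta)$. Evaluating this Gaussian integral with (S2a) gives

$$a\cdot c+\tfrac12|b^{\top}a|^2-\tfrac12|a|^2=O(\delta+B)\qquad(a\in N).$$

Thus $c=O(\delta+B)$ and $bb^\top=I+O(\delta+B)$.

The monomials $w_jw_k^2$ are distinct for distinct pairs $(j,k)$. The cubic terms of (S2b) therefore give $b^\top B_k=O(\delta)$. Since $bb^\top$ is close to $I$, it follows that $B=O(\delta)$.

The remaining terms of (S2b) now give

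$$b^\top b=I-\Sigma+O(\delta),\qquad s_j\mu_j=O(\delta),\qquad s_1\cdots s_d\,e^{-|\mu|^2/2}=2\pi\tau^2p\,(1+O(\delta)).$$

The matrix $b^\top b$ is within $O(\delta)$ of an orthogonal projection of rank two. Hence two of the $s_j^2$ are $O(\delta)$, and the corresponding $b_j$ are within $O(\delta)$ of an orthonormal pair. The other coordinates have $s_j^2=1+O(\delta)$ and $\mu_j=O(\delta)$, which proves (6b).

Finally, $q_a$ is proportional to $q_0e^{P_a}$. Completing the square with (S2a) gives the stated means and widths at $x+\tau a$. ∎

### S1.2 Lattice interpolation

Take a translate of $\tau\mathbb Z^2$. A site is *good* if $\delta\le\delta_0$, and a closed lattice square is good if all four corners are good. Other sites and squares are *bad*. Let $\Omega$ be the union of the good squares. On a good square, $\delta$ denotes the largest of its corner values. We divide each square into two triangles and interpolate site values affinely.

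Adjacent good sites have the same active pair, because their widths are comparable. They also share two independent increments in (6a), so their vectors $n_j$ differ by $O(\delta)$. The active pair and the orientation of $(n_1,n_2)$ are therefore constant on each component of $\Omega$. For an active coordinate, Lemma 1 also gives

$$\varphi(\mu_j+s_jt)=\varphi(\mu_j)(1+O(\delta))\qquad(|t|\le3). \tag{S3}$$

We fix $\delta_0=\delta_0(d)$ so small that the $O(\delta)$ errors are below all absolute constants required in the following sections.

## S2 Proof of Theorem 1

Additional coordinates set to the prior cost nothing, so we take $d=2$. By (2), the gap is the expectation of

$$\Gamma(x)=\frac{\mathbb E_{q_x}|x-f(Z)|^2}{2\tau^2}-1+\frac12\mathrm{tr}\,\Sigma+\ln\frac{\tau^2p(x)}{\gamma(\mu)\sqrt{\det\Sigma}}. \tag{S4}$$

### S2.1 Full covariance

Let $T$ be the diffeomorphism in the definition of regularity. Take $\mu=T$, $f=T^{-1}$ and $\Sigma=\tau^2DT\,DT^\top$. The logarithm in (S4) vanishes, and $\mathrm{tr}\,\Sigma=O(\tau^2)$. Since odd Gaussian moments vanish, Taylor expansion gives $\mathbb E_{q_x}|x-f(Z)|^2=2\tau^2+O(\tau^4)$. Thus $\Gamma=O(\tau^2)$ uniformly.

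### S2.2 Local charts

In the rest of Section S2, $\tilde O$ allows factors that are powers of $L$. Let $k=2$ in the isotropic case, and let $k\ge2$ be any fixed integer in the diagonal case. Put $h=\tau^{1/(2k+1)}$.

A regular density is bounded, has Gaussian tails and satisfies $|D^j\ln p(x)|\le C_j(1+|x|)$ for $j\ge1$. Choose a disc of radius $O(\sqrt L)$ outside which the mass and second moment are at most $\tau^{10}$. Cover it by grid squares of side $h$. For a square with center $c$, the function

$$\hat p(y)=p(c+y/\sqrt L)/p(c)$$

has uniformly bounded derivatives of each order on the unit disc.

There is a polynomial map $\psi$ with bounded coefficients such that $\psi(0)=0$, $D\psi(0)=I$ and $\det D\psi=\hat p+O(|y|^k)$, and such that $D\psi D\psi^\top$ is scalar or diagonal, as required, up to $O(|y|^k)$.

- In the isotropic case take the complex polynomial $y+by^2$, with $b$ chosen to match $\nabla\hat p(0)$.
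- In the diagonal case, the equations $\nabla\psi_1\cdot\nabla\psi_2=0$ and $\det D\psi=\hat p$ can be solved analytically for $\partial_2\psi$ near $D\psi=I$. With $\psi(y_1,0)=(y_1,0)$, the Cauchy–Kovalevskaya recursion expresses the Taylor coefficients of $\psi$ as polynomials in those of $\hat p$. We truncate at degree $k$.

To make the determinant exact, put $J=(\hat p/\det D\psi)\circ\psi^{-1}$ and compose with $(y_1,y_2)\mapsto(y_1,\int_0^{y_2}J(y_1,t)\,dt)$. This changes $D\psi$ by $O(|y|^k)$.

The chart $\Psi(x)=\sqrt{p(c)/L}\;\psi(\sqrt L(x-c))$ then satisfies, on its square,

$$\det D\Psi=p,\qquad D\Psi=\sqrt{p(c)}\,(I+\tilde O(h)),\qquad D^2\Psi=\tilde O(\sqrt{p(c)}). \tag{S5}$$

The matrix $D\Psi D\Psi^\top$ has the required form up to relative error $\tilde O(h^k)$.

We construct charts for $\gamma$ in the same way in the isotropic case. In the diagonal case we use $(\Phi(z_1),\Phi(z_2))$, with its two components rescaled by reciprocal constants so that (S5) holds.

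### S2.3 Repacking

The image of a chart is a bi-Lipschitz square of side $l=h\sqrt{p(c)}$. As in a Whitney decomposition, take its maximal dyadic subsquares. Keep those of side at least $\tau^{10}l$ and call them *tiles*. They omit a fraction $O(\tau^{10})$ of the area. Their total perimeter is $O(Ll)$, because each scale contributes $O(l)$. Since $\int\sqrt p<\infty$, all data tiles together have perimeter $\tilde O(1/h)$. The same holds for the latent tiles.

The data tiles have total area at most one. Taken in decreasing order of size, they can be translated to disjoint dyadic positions in the unit square. Do the same separately for the latent tiles. When a data tile and a latent tile overlap, their intersection is the smaller of the two. We call it a *piece*. The pieces have total area $1-O(\tau^{10})$ and total perimeter $\tilde O(1/h)$.

On each piece, compose the data chart, the translations and the inverse latent chart. This defines a probability-preserving injection $\mu$. Let $f$ be its inverse on its image, and zero elsewhere. Then $|f|=O(\sqrt L)$.

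Choose a scalar or diagonal matrix $\Sigma_0$ within relative error $\tilde O(h^k)$ of $D\mu D\mu^\top$, with the same determinant. The matrix $D\mu^{-1}\Sigma_0D\mu^{-\top}$ equals $I+\tilde O(h^k)$ and has determinant one. Its trace is therefore $2+\tilde O(h^{2k})$.

Let $t(x)$ be the distance, in the unit square, from the image of $x$ to the boundary of its piece. Set

$$\theta=\min\{1,t/(\tau L)\},\qquad \Sigma=\theta^2\tau^2\Sigma_0,\qquad s=\theta\tau\sqrt{p(x)/\gamma(\mu(x))}.$$

The posterior widths are comparable to $s$. We have $s=O(1)$, because $t=O(h\sqrt{\gamma(\mu)})$. We also have $\mathbb Es\le C\tau\int\sqrt\gamma=O(\tau)$.

Write $Z=\mu+\Sigma^{1/2}w$ with $w$ standard normal. For a small constant $c'$ and $|w|\le c'L$, the segment from $\mu$ to $Z$ stays in the piece. Then (S5) gives

$$f(Z)-x=D\mu^{-1}\Sigma^{1/2}w+\tilde O\big(\tau(s+\tau)\big).$$

The probability of $|w|>c'L$ is smaller than every power of $\tau$. Hence

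$$\Gamma\le\tilde O(h^{2k}+s+\tau)+2\ln(1/\theta).$$

The integral of $\ln(1/\theta)$ over a piece is at most $\tau L$ times its perimeter. For data in no piece we take $q_x=\gamma$, which contributes at most $\tilde O(\tau^8)$. Altogether,

$$\mathcal G=\tilde O(h^{2k}+\tau/h)=\tilde O\big(\tau^{2k/(2k+1)}\big).$$

Taking $k=2$, or $k$ arbitrarily large, proves (7). ∎

## S3 Proof of Theorem 2

In this section $C$ denotes absolute constants. Constants in $O(\cdot)$ may depend on $d$, and those in global estimates also on $p$.

Suppose that $L^2\mathcal G/\tau\to0$ along a sequence of diagonal models with $\tau\to0$. We show that (8) fails. By averaging, choose the lattice so that

$$\tau^2\sum_yp(y)\varepsilon(y)^2\le\mathcal G. \tag{S6}$$

We work in the disc $B(x_0,5r_0)$ and give its sites the weights

$$k(y)=\tau L^2\min\{\delta(y),\delta_0\}^2.$$

Their total is $\eta=O(L^2(\mathcal G/\tau+\tau))$, which tends to zero.

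### S3.1 Equilibrium with defects

At a good site define, for the two active coordinates,

$$U_j=\Phi(\mu_j),\qquad \lambda_j=s_j\varphi(\mu_j)/\tau,\qquad \omega=\tfrac12\ln(\lambda_1/\lambda_2).$$

Since $\lambda_j\le1/\tau$ and $\lambda_1\lambda_2\ge p/2$, we have $|\omega|\le2L$ for small $\tau$.

Interpolate $U$ and $\omega$ on $\Omega$. Let $n$ be the normalized interpolation of $n_1$, and let $m=n^\perp$. Lemma 1 and (S3) give

$$\nabla U_1=\sqrt p\,e^{\omega}(n+O(\delta)),\qquad \nabla U_2=\pm\sqrt p\,e^{-\omega}(m+O(\delta)),\qquad |\nabla\omega|+|\nabla n|=O(\delta/\tau). \tag{S7}$$

The sign is constant on each component of $\Omega$.

For a bounded divergence-free field $V$ and a Lipschitz field $Y$, we have $\mathrm{div}(Y\otimes V)=(V\cdot\nabla)Y$. Apply this with $V=(\nabla U_2)^\perp$ and $Y=e^{\omega}n/\sqrt p$, and then with $V=(\nabla U_1)^\perp$ and $Y=e^{-\omega}m/\sqrt p$. As distributions in the interior of $\Omega$,

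$$\mathrm{div}(n\otimes n+O(\delta))=n\,\partial_n\omega+\partial_nn+E_1,$$

$$\mathrm{div}(m\otimes m+O(\delta))=-m\,\partial_m\omega+\partial_mm+E_2,$$

where $|E_i|\le C|\nabla\ln p|+O(\delta^2/\tau)$. Every Lipschitz unit field satisfies $\mathrm{div}(n\otimes n-m\otimes m)=2(\partial_nn-\partial_mm)$. Subtraction therefore gives

$$\nabla\omega=\mathrm{div}\big(\tfrac12(n\otimes n-m\otimes m)+O(\delta)\big)-E_1+E_2.$$

The misfit enters the terms outside the divergence only quadratically. This is the device used to bound fold energies in [15].

Now identify the plane with $\mathbb C$. The matrix field $a\mapsto\alpha a+\sigma\bar a$ has divergence $2\bar\partial\alpha+2\partial\sigma$, and $n\otimes n-m\otimes m$ acts as $a\mapsto n^2\bar a$. Extending all fields by zero outside $\Omega$, we obtain

$$\bar\partial(\omega-\alpha)=\partial\sigma+g+\nu,\qquad |\alpha|\le1,\quad|\sigma|\le\tfrac23,\quad|g|\le C|\nabla\ln p|. \tag{S8}$$

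Here $\sigma=\frac12n^2+O(\delta)$ on $\Omega$. The measure $\nu$ has area density $O(\delta^2/\tau)$ on good squares and length density $O(L)$ on $\partial\Omega$. Assign each good square to a corner with the largest $\delta$. Assign each edge of $\partial\Omega$ to a bad corner of the adjacent bad square. The total variation assigned to a site $y$ is then $O(k(y)/L)$.

### S3.2 Images of circles

Let $\mathcal C$ be convolution with $1/(\pi\zeta)$, so that $\bar\partial\mathcal C$ is the identity. The Beurling transform $\mathcal S=\partial\mathcal C$ is an isometry of $L^2$. We use the following inequality of Astala, Iwaniec, Prause and Saksman [16]. If $\sigma$ is supported in a disc $D$ and $|\sigma|\le1$, then

$$\int_D(1-|\sigma|)\,e^{|\sigma|+\mathrm{Re}\,\mathcal S\sigma}\le|D|.$$

For $|\sigma|\le2/3$, applying it to $\pm\sigma$ gives

$$\int_De^{|\mathrm{Re}\,\mathcal S\sigma|}\le6|D|. \tag{S9}$$

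**Lemma S1.** *There is $\kappa=\kappa(d)>0$ such that the following holds for small $\tau$. Suppose that $r\ge10\tau$, that $B(x,4r)\subset B(x_0,5r_0)$ and that $k(B(x,4r))\le\kappa r$. Then for at least half of the radii $t\in[r,2r]$, the circle $\partial B(x,t)$ lies in the interior of $\Omega$, and its image under $U$ lies in an axis-parallel rectangle of area at most*

$$e^{C(1+M(x,r))}\,r^2\sup_{\mathcal A(x,r)}p.$$

**Proof.** Write $\mathcal A$ and $M$ for $\mathcal A(x,r)$ and $M(x,r)$, and restrict $\sigma,g,\nu$ to $\mathcal A$. By (S8) and Weyl's lemma,

$$H=\omega-\alpha-\mathcal S\sigma-\mathcal Cg-\mathcal C\nu$$

is holomorphic in $\mathcal A$. We have $|\mathcal Cg|\le CM$ and, for small $\kappa$, $\|\nu\|\le r$. The means of $|\mathcal S\sigma|$ and $|\mathcal C\nu|$ over $\mathcal A$ are therefore at most $C$.

Since $\omega$ is real, the mean of $|\mathrm{Im}\,H|$ is at most $C(1+M)$. The interior gradient estimate for harmonic functions gives $|H'|\le C(1+M)/r$ on $r\le|\zeta-x|\le2r$. For some constant $\omega_0$, it follows that almost everywhere on this smaller annulus

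$$|\omega-\omega_0|\le|\mathrm{Re}\,\mathcal S\sigma|+|\mathcal C\nu|+C(1+M). \tag{S10}$$

To control $\mathcal C\nu$, define

$$J(t)=\frac1L\sum_{y\in B(x,4r)}\frac{k(y)}{\big||y-x|-t\big|+\tau}.$$

Its mean over $[r,2r]$ is at most $C\kappa$. After enlarging $C$, we have $J(t)\le C\kappa$ for three quarters of the radii.

Such a circle stays more than $3\tau$ from every bad site, since a closer one would contribute at least $L\delta_0^2/4$ to $J$. At each point $\zeta$ of the circle, the part of $\nu$ assigned to $y$ then contributes $O\big(L^{-1}k(y)/(|\zeta-y|+\tau)\big)$ to $\mathcal C\nu$. Hence $|\mathcal C\nu|=O(J(t))$, which is at most one if $\kappa$ is small.

By (S9) and Fubini's theorem, three quarters of the radii also satisfy $\oint e^{|\mathrm{Re}\,\mathcal S\sigma|}\le Cr$. For almost every radius with both properties, (S10) gives

$$\oint e^{\omega}\cdot\oint e^{-\omega}\le e^{C(1+M)}r^2.$$

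By (S7), the oscillations of $U_1$ and $U_2$ on the circle are at most $2\sup_{\mathcal A}\sqrt p$ times the respective integrals. ∎

### S3.3 Filling the defects

We next show that the defects cannot open a cavity of appreciable area. The use of topological degree for this purpose comes from cavitation theory [17].

**Covering.** For each bad site $y\in B(x_0,3r_0)$, let $r_y$ be the smallest number of the form $10\tau2^i$, $i\ge0$, with $k(B(y,4r_y))\le\kappa r_y$. The value $10\tau$ fails for small $\tau$, because $k(y)=\tau L^2\delta_0^2$. Hence

$$k(B(y,2r_y))>\kappa r_y/2.$$

In particular $r_y=O(\eta)$. By the Vitali lemma, the union $V$ of the closed discs $\bar B(y,2r_y)$ can be covered by discs whose radii sum to $O(\eta)$.

Process these bad sites in decreasing order of $r_y$. Keep a site unless it lies within $r_{y'}/2$ of a previously kept site $y'$. The discs $B(y,r_y/4)$ of the kept sites are disjoint and lie in $V$, so $\sum r_y^2=O(\eta^2)$ over the kept sites.

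Around each kept site, Lemma S1 provides a closed disc $D_i$, $i\ge1$, with radius between $r_y$ and $2r_y$, and a closed axis-parallel rectangle $R_i\supset U(\partial D_i)$. They satisfy

$$\sum_{i\ge1}|R_i|=O(\eta^2). \tag{S11}$$

The interiors of these discs cover every square with a bad corner in $B(x_0,3r_0)$. Discard discs until none contains another.

Apply Lemma S1 also at $(x_0,r_0)$, choosing a radius whose circle misses $V$. This gives a closed disc $D_0\supset B(x_0,r_0)$ and a rectangle $R_0\supset U(\partial D_0)$. Each small disc lies either inside or outside $D_0$, and we retain those inside.

**Extension.** Let $D^*$ be $D_0$ with the interiors of the small discs removed. Then $D^*\subset\Omega$, so $U$ is continuous on $D^*$. We claim that it has a continuous extension $\tilde U$ to $D_0$ with $\tilde U(D_i)\subset R_i$ for every $i\ge1$.

Consider one coordinate $j$. At a point $x$, require its value to lie in the $j$th side of $R_i$ whenever $x\in D_i$, and to equal $U_j(x)$ if $x\in D^*$. These interval constraints are pairwise compatible:

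- If $D_i$ and $D_{i'}$ meet, their boundary circles meet. The value of $U$ at a common point lies in $R_i\cap R_{i'}$.
- If $x\in D_i\cap D^*$, then $x\in\partial D_i$, so $U(x)\in R_i$.

Finitely many pairwise intersecting intervals have a common point. Each constraint applies on a closed set, so the lower endpoint of the common interval is upper semicontinuous in $x$, and the upper endpoint is lower semicontinuous. Hahn's insertion theorem states that on a metric space a continuous function lies between any two such ordered functions. This proves the claim.

**Degree.** Consider the horizontal and vertical chords of the square of side $4r_0$ centered at $x_0$. Those that miss $V$ lie in $\Omega$ and form a connected set. A single component $\Omega_0$ of $\Omega$ therefore contains all but $o(1)$ of the area of $D_0$. Define

$$R=R_0\cup\bigcup_{i\ge1}R_i\cup U\big((D_0\cap\Omega)\setminus\Omega_0\big).$$

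By (S7), $|\det DU|\le2p$. Together with (S11), this gives $|R|\le|R_0|+o(1)$.

Take a point outside $R$ that is not on the image of a triangle edge. The degree of $\tilde U$ at this point is zero, because $\tilde U(\partial D_0)$ lies in the convex set $R_0$. Every preimage lies outside the small discs and inside a triangle of $\Omega_0$. All preimages thus have the same Jacobian sign, so there are none.

Consequently $U$ maps almost every point of $(D_0\cap\Omega_0)\setminus V$ into $R$, and

$$\mathbb P(X\in D_0)\le\mathbb P\big(X\in\Omega_0,\ U(X)\in R\big)+o(1). \tag{S12}$$

### S3.4 Probability of a latent region

On a good square with lower left corner $y$, the image of $p\,dx$ under $U$ has density at most $C$. It is supported in the box $|U_j-U_j(y)|\le2\tau\lambda_j(y)$. By (S3) and (6b), the law of $(\Phi(Z_1),\Phi(Z_2))$ under $q_y$ has density at least $1/(C\tau^2p(y))$ on that box.

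Let $R'=\{z:(\Phi(z_1),\Phi(z_2))\in R\}$, using the active pair of $\Omega_0$. Its prior probability is at most $|R|$. Summing over squares gives

$$\mathbb P\big(X\in\Omega_0,\ U(X)\in R\big)\le C\tau^2\sum_y\int_{R'}u(y,z)^2\,dz\le C|R|+C\mathcal G. \tag{S13}$$

The last step uses $u^2\le2v^2+2(u-v)^2$, equation (S6), and the Gaussian lattice sum $\tau^2\sum_yv(y,z)^2\le C\gamma(z)$.

Combining (S12), (S13) and the bound on $|R_0|$, and letting $\tau\to0$, we find

$$\mathbb P(|X-x_0|<r_0)\le e^{C(1+M(x_0,r_0))}\,r_0^2\sup_{\mathcal A(x_0,r_0)}p.$$

This contradicts (8) when $C_*$ is at least this absolute constant $C$. Hence $\liminf L^2\mathcal G_{\rm diag}/\tau>0$. ∎

## S4 Proof of Theorem 3

Suppose that a sequence of isotropic models has $\tau\to0$, $\mathcal G\to0$ and $W(\mathcal G+\tau)^{1/4}/\tau\to0$. We can then choose $h\to0$ with

$$\mathcal G+\tau=o(h^4),\qquad Wh=o(\tau). \tag{S14}$$

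The law of $Z$ tends to $\gamma$, because its divergence from $\gamma$ is at most $\mathcal G$. Since $\delta(X)\to0$ in probability, Lemma 1 shows that the posterior width does too. Thus $\mu(X)$ tends to $\gamma$ in law. We will prove that $K_p(X)-K_\gamma(\mu(X))\to0$ in probability, which contradicts the curvature mismatch.

### S4.1 A typical ball

Place the lattice through $X$, and let $B$ be the $g_p$-ball of radius $20h$ about $X$. On compact sets, translates of $X$ by $O(h)$ have densities bounded by a constant times $p$. Markov's inequality and (S14) show that the following hold with probability tending to one, for the squares meeting $B$:

1. Only $o(h/\tau)$ of them are bad.
2. None of those along the lattice row through $X$ is bad.
3. $\int_{B\cap\Omega}\delta=o(h^4)$.

Indeed, on compact sets the three expectations are $O(Wh^2/\tau^2)$, $O(Wh/\tau)$ and $O(h^2(\sqrt{\mathcal G}+\tau))$.

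By tightness, it suffices to consider deterministic centers $x_\tau$ with these properties, such that $x_\tau\to x_*$ and $\mu(x_\tau)\to z_*$. We must show that $K=K_p(x_*)$ equals $K'=K_\gamma(z_*)$.

Let $F$ interpolate $\mu$ on $\Omega$. By Lemma 1 and (S3), $F$ multiplies lengths from $g_p$ to $g_\gamma$ by $1+O(\delta)$. Near each interior point of $\Omega$ its derivative is uniformly close to one similarity, so $F$ is locally bi-Lipschitz there.

**Fibers.** If $x,x'\in B\cap\Omega$ and $F(x)=F(x')$, then $|x-x'|=O(\tau)$. To see this, take corners $y,y'$ of their good squares. By (6b) and (S3), the posteriors at $y$ and $y'$ have comparable widths. Their means are within a bounded number of widths of each other. Hence $\int u(y,z)u(y',z)\,dz\ge c\,p(y)$, with $c>0$ absolute.

On the other hand, (S1) gives $\int v_0^2\cosh\xi_i\,dz=O(p)$ at any good site. The set $\{z:|f(z)-y|>t\tau\}$ therefore has $v(y,\cdot)^2$-mass $O(p(y)e^{-t/2})$, and likewise for $y'$. If $|y-y'|>2t\tau$, these two sets cover the latent space. Cauchy–Schwarz then gives $c=O(e^{-t/4}+\delta_0)$, so $t$ is bounded.

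In particular, $F$ has bounded multiplicity on $B\cap\Omega$.

### S4.2 Preservation of most distances

We use an elementary case of the segment inequality [18]. Suppose that two independent points have densities $O(h^{-2})$ in a ball of radius $O(h)$. The point at any fixed fraction of the geodesic between them also has density $O(h^{-2})$, as one sees by conditioning on the farther endpoint. This has two consequences:

- The expected integral of a function $\chi\ge0$ along the geodesic is $O(h^{-1}\int\chi)$.
- The geodesic meets a given set of diameter $O(\tau)$ with probability $O(\tau/h)$. To see this, apply the first statement to the indicator of its $\tau$-neighborhood. Geodesics shorter than $\tau$ have probability $O(\tau^2/h^2)$.

Choose $x,x'$ independently and uniformly in the ball of radius $3h$ about $x_\tau$. Write $d_p$ and $d_\gamma$ for the two Riemannian distances. The assertions below hold with probability tending to one.

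By properties 1 and 3, the geodesic from $x$ to $x'$ misses all bad squares, and the integral of $\delta$ along it is $o(h^3)$. Therefore

$$d_\gamma(F(x),F(x'))\le d_p(x,x')+o(h^3).$$

By properties 1 and 2, the point $x$ is joined to $x_\tau$ inside $\Omega$ by a vertical segment and part of the central row. Thus $F(x)$ lies within $O(h)$ of $\mu(x_\tau)$. Its density there is $O(h^{-2})$, because the multiplicity is bounded. The same holds for $F(x')$, so the segment estimates apply in latent space.

The set $F(B\cap\partial\Omega)$ lies in $o(h/\tau)$ segments of length $O(\tau)$. The latent geodesic from $F(x)$ to $F(x')$ therefore misses it. The function

$$\hat\delta(z)=\sum_{x''\in B\cap\Omega:\ F(x'')=z}\delta(x'')$$

has integral $o(h^4)$, so its integral along that geodesic is $o(h^3)$.

Lift the latent geodesic through $F$, starting at $x$. The lift has length at most $14h$ and so stays in $B$. It cannot reach $\partial\Omega$, so it continues to the end. Its endpoint has the same image as $x'$ and hence lies within $O(\tau)=o(h^3)$ of $x'$. Its length is at most $d_\gamma(F(x),F(x'))+o(h^3)$. This proves the reverse inequality, and thus

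$$d_\gamma(F(x),F(x'))=d_p(x,x')+o(h^3)\quad\text{in probability}. \tag{S15}$$

### S4.3 Four-point comparison

Choose $y_0$ uniformly in the ball of radius $h$ about $x_\tau$. Choose a tangent vector $a_1$ at $y_0$ uniformly among those with $1/2\le|a_1|\le1$. Put

$$a_2=a_1^\perp,\qquad a_3=\pm(a_1+a_2),\qquad y_i=\exp_{y_0}(ha_i).$$

Each of the six pairs among these four points has joint density $O(h^{-4})$. Indeed, after rescaling, the pair depends on $(y_0,a_1)$ through a map that is $C^1$-close to an invertible linear map. Hence (S15) holds for all six pairs at once with probability tending to one. Fix such a configuration.

Write $F(y_i)=\exp_{F(y_0)}(hb_i)$. The standard expansion of distance in normal coordinates is

$$d_p(y_i,y_j)^2=h^2|a_i-a_j|^2-\tfrac13h^4K\,(a_i\wedge a_j)^2+o(h^4).$$

The same expansion holds in latent space with $b_i$ and $K'$. Equation (S15) therefore implies

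$$b_i\cdot b_j=a_i\cdot a_j+\tfrac16h^2(K-K')(a_i\wedge a_j)^2+o(h^2).$$

For $i\ne j$, every squared wedge product equals $|a_1|^4$. Since $a_1+a_2\mp a_3=0$,

$$0\le|b_1+b_2\mp b_3|^2=\tfrac13h^2|a_1|^4(1\mp2)(K-K')+o(h^2).$$

The two choices of sign give $K\le K'$ and $K\ge K'$, which completes the contradiction.

We have shown that $\liminf W(\mathcal G+\tau)^{1/4}/\tau>0$ whenever $\tau\to0$ and $\mathcal G\to0$. Since $W\le4\mathcal G/\delta_0^2$, this gives $\mathcal G_{\rm iso}\ge c\,\tau^{4/5}$. In particular $\tau=o(\mathcal G)$, and (12) follows. ∎

## S5 The example and smooth limits

### S5.1 Proof of Corollary 1

**Regularity.** Let $\chi(t)=-2\ln\big(\frac12e^{-t/2}+\frac12e^{-t/2\rho^2}\big)$. The radial map $T(x)=x\sqrt{\chi(|x|^2)/|x|^2}$ carries $p$ to $\gamma$. The function $\chi$ is smooth, with $\chi(0)=0$ and $1\le\chi'\le\rho^{-2}$. The difference $\chi(t)-t-2\ln2$ decays exponentially together with its derivatives. Hence $T$ is smooth and bi-Lipschitz, with bounded derivatives of each positive order.

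**Dense core.** Fix $r_0$ and let $\rho\to0$. On $\mathcal A(0,r_0)$ the density converges in $C^1$ to $\gamma/2$. Thus $M(0,r_0)\to3r_0^2$, and the supremum of $p$ there is eventually below one. The probability of $B(0,r_0)$ eventually exceeds $1/2$. Condition (8) follows by choosing first $r_0$ and then $\rho$ small.

**Curvature mismatch.** As $\rho\to0$, the radial quantity $r\,\partial_r\ln p$ tends to $-1$ at $r=\rho$ and to $-1/4$ at $r=1/2$. It therefore increases somewhere, and there $\Delta\ln p>0$. So $K_p<0$ with positive probability, whereas $K_\gamma\ge2\pi$.

Theorems 1–3 now give (13). ∎

### S5.2 Proof of Corollary 2

Suppose that $\mathcal G\to0$ along a subsequence. After a further extraction, the means converge locally in $C^1$ to a map $\mu$ with locally Lipschitz derivative, and $\delta\to0$ almost everywhere.

By (6a), $s_jn_j/\tau\to\nabla\mu_j$ almost everywhere. The two gradients are therefore orthogonal, and (6b) gives $\gamma(\mu)|\det D\mu|=p$. Both statements hold everywhere by continuity. As at the start of Section S4, $\mu$ carries $p$ to $\gamma$.

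In the diagonal case, $U=(\Phi(\mu_1),\Phi(\mu_2))$ satisfies the two gradient formulas in (S7) without error, with $\omega$ and $n$ locally Lipschitz. Thus (S8) holds with $\nu=0$, and the proof of Lemma S1 gives $D_0$ and $R_0$ as before. The functions $U_j$ have no critical points, so $U(D_0)\subset R_0$. Since $U(X)$ is uniform, $\mathbb P(X\in D_0)\le|R_0|$. This contradicts (8).

In the isotropic case the two gradients also have equal length. Hence $\mu$ is holomorphic or antiholomorphic, and it is a smooth local isometry from $g_p$ to $g_\gamma$. Then $K_p=K_\gamma\circ\mu$, which contradicts the curvature mismatch. ∎
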